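# A SHORT CONVERGENCE PROOF FOR A BARRIER FUNCTION METHOD FOR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak, Higgins and Mayne proved that every accumulation point of their barrier function method for semi-infinite minimax problems is Clarke stationary. They assumed that the component functions and their gradients in the design variable are continuous, and that the functions are Lipschitz in the max-parameter, uniformly on compact sets. We give a short, self-contained proof of this theorem under the same assumptions. It consists of one telescoping inequality and one application of Fatou's lemma. The argument also identifies the nonstationary points at which the method can accumulate when the Lipschitz assumption is dropped.

## KEY WORDS

Barrier function methods, semi-infinite minimax problems, global convergence, generalized gradients, Fatou's lemma.

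## 1. INTRODUCTION

In [Pol.1], Polak, Higgins and Mayne proposed an interior method for the problem

$$\mathbf{MMP}:\quad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{1\le k\le l}\ \max_{t\in[0,1]}\phi^k(x,t). \tag{1.1}$$

An ordinary function can be included in the maximum as a component that does not depend on $t$. At each iteration, the method selects a level $\alpha_i$. It then finds a point $x_{i+1}$, with $\psi(x_{i+1})<\alpha_i$, at which the gradient of an integral barrier has norm at most a fixed constant $K$. The main result of [Pol.1], Theorem 3.5, states that, under Assumption 1 below, every accumulation point $\hat x$ satisfies $0\in\partial\psi(\hat x)$. It requires neither convexity, nor bounded iterates, nor a finite number of maximizers.

The proof in [Pol.1] uses four lemmas. Two of them establish convergence of the costs $\psi(x_i)$, which need not decrease monotonically. The other two estimate the barrier weights by means of $\varepsilon$-active sets. The weights are then normalized to produce elements of an augmented direction finding map in $\mathbb R^{n+1}$. Both components of these elements are shown to tend to zero. The conclusion follows from the upper semi-continuity of the map and its relation to $\partial\psi$, for which see [Pol.2].

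Our proof has two steps. First, a telescoping inequality shows that the gaps $\alpha_i-\psi(x_{i+1})$ are summable whenever there is an accumulation point. Second, if an accumulation point admits a descent direction, we differentiate the barrier in that direction and pass to the limit under the integral sign. The stopping test bounds the limiting integral, while its integrand has a singularity at least as strong as $|t-\hat t|^{-2}$. This is impossible. The proof uses no multipliers, $\varepsilon$-active sets or set-valued continuity, and it needs only the definition of $\partial\psi$.

Several of the ideas have precedents. The use of Lipschitz continuity to make the barrier blow up near a maximizer comes from Lemmas 2.1 and 3.4 of [Pol.1]. A maximum of recent costs serves as a merit function in Lemma 3.2 of [Pol.1] and in nonmonotone line searches [Gri.1]. We take the maximum of the current cost and an average, which makes the gap appear in the decrease. Testing against a direction of strict descent for all active functions is the classical way to bound multipliers (see, e.g., [Gau.1]). Sufficiently singular integral barriers are used to force strict feasibility in optimal control in [Sch.1, Mal.1]. Our contribution is the short argument obtained by combining these ideas.

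For related barrier and integral methods, see [Pol.3, Pol.4, Aus.1]. We know of no published simplification of the proof in [Pol.1]. Our comparison and numbering refer to the revised memorandum; we have not examined the proofs in its journal version or in these three works.

Section 2 states the algorithm, and Section 3 contains the complete proof. Section 4, which is not needed for the main theorem, treats variants of the algorithm and the role of the Lipschitz assumption.

## 2. THE ALGORITHM

Let $T\triangleq\{1,\dots,l\}\times[0,1]$. For $\tau=(k,t)$ in this compact set, we write $\phi(x,\tau)$ for $\phi^k(x,t)$, and we write $\int_T d\tau$ for $\sum_{k=1}^l\int_0^1dt$. We call $\tau$ *active at* $x$ if $\phi(x,\tau)=\psi(x)$. The hypothesis of [Pol.1] is the following.

**Assumption 1:** (a) The functions $\phi$ and $\nabla_x\phi$ are continuous on $\mathbb R^n\times T$. (b) For every compact $X\subset\mathbb R^n$, the functions $\phi^k(x,\cdot)$, with $x\in X$ and $1\le k\le l$, have a common Lipschitz constant on $[0,1]$. ■

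For $\alpha>\psi(x)$, the barrier function and its gradient are

$$p(x,\alpha)\triangleq\int_T\frac{d\tau}{\alpha-\phi(x,\tau)},\qquad \nabla_xp(x,\alpha)=\int_T\frac{\nabla_x\phi(x,\tau)}{(\alpha-\phi(x,\tau))^2}\,d\tau. \tag{2.1}$$

**Algorithm 1** (Algorithm 2 of [Pol.1]).

*Data:* $x_{-1},x_0\in\mathbb R^n$, $K\ge0$, and a summable sequence of positive numbers $\{\eta_i\}_{i=0}^\infty$.

*Step 0:* Set $i=0$.

*Step 1:* Let $\alpha_i$ be the average of $\psi(x_{i-1})$ and $\psi(x_i)$, increased by $\eta_i$ if these two values coincide.

*Step 2:* Starting from whichever of $x_{i-1},x_i$ has the lower cost ($x_i$ in a tie), find by any procedure a point $x_{i+1}$ with $\psi(x_{i+1})<\alpha_i$ and

$$\|\nabla_xp(x_{i+1},\alpha_i)\|\le K. \tag{2.2}$$

*Step 3:* Increase $i$ by one and return to Step 1. ■

We record two observations.

**(i)** Apart from (2.2), the only property of the iterates that we use is

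$$\psi(x_{i+1})<\alpha_i\le\tfrac12\big(\psi(x_{i-1})+\psi(x_i)\big)+\eta_i. \tag{2.3}$$

**(ii)** By Assumption 1(a), $\psi$ is locally Lipschitz. Its generalized directional derivative and generalized gradient [Cla.1] are defined by

$$\psi^\circ(x;h)\triangleq\limsup_{y\to x,\ s\downarrow0}\frac{\psi(y+sh)-\psi(y)}{s},\qquad \partial\psi(x)\triangleq\{\xi\mid\langle\xi,h\rangle\le\psi^\circ(x;h)\ \text{ for all }h\}.$$

Thus $0\notin\partial\psi(x)$ means that $\psi^\circ(x;h)<0$ for some $h$. If $\tau$ is active at $x$, then $\phi(x+sh,\tau)-\phi(x,\tau)\le\psi(x+sh)-\psi(x)$. Dividing by $s$ and letting $s\downarrow0$ gives

$$\langle\nabla_x\phi(x,\tau),h\rangle\le\psi^\circ(x;h)\quad\text{for every }\tau\text{ active at }x. \tag{2.4}$$

## 3. PROOF OF CONVERGENCE

We denote the gaps by $d_i\triangleq\alpha_i-\psi(x_{i+1})>0$.

**Lemma 3.1:** Suppose that $\psi$ is continuous, that (2.3) holds for all $i\ge0$, and that $\{x_i\}$ has an accumulation point. Then $d_i\to0$.

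**Proof:** Let $w_i\triangleq\max\{\psi(x_i),\ \tfrac12(\psi(x_{i-1})+\psi(x_i))\}$. Then $\psi(x_i)\le w_i$ and, by (2.3), $\psi(x_{i+1})\le w_i+\eta_i-d_i$. Substituting these bounds in the definition of $w_{i+1}$ gives $w_{i+1}\le w_i+\eta_i-\tfrac12d_i$. Summing, we obtain

$$\psi(x_N)+\tfrac12\sum_{i=0}^{N-1}d_i\le w_0+\sum_{i=0}^\infty\eta_i\quad\text{for all }N\ge1. \tag{3.1}$$

Letting $N\to\infty$ along a subsequence on which $x_N$ converges, we find that $\sum_i d_i<\infty$. ■

**Theorem 3.2** (Theorem 3.5 of [Pol.1]): Under Assumption 1, every accumulation point $\hat x$ of a sequence generated by Algorithm 1 satisfies $0\in\partial\psi(\hat x)$.

**Proof:** Let $x_{i+1}\to\hat x$ along an infinite set $S$ of indices $i$. By Lemma 3.1, $\alpha_i\to\hat\alpha\triangleq\psi(\hat x)$ along $S$. Hence the set

$$Z\triangleq\{(x_{i+1},\alpha_i)\mid i\in S\}\cup\{(\hat x,\hat\alpha)\}$$

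is compact. Suppose that $0\notin\partial\psi(\hat x)$, and choose $h$ with $\psi^\circ(\hat x;h)<0$. On $Z\times T$, consider

$$F(x,\alpha,\tau)\triangleq\frac{-\langle\nabla_x\phi(x,\tau),h\rangle}{(\alpha-\phi(x,\tau))^2}. \tag{3.2}$$

The denominator vanishes only when $(x,\alpha)=(\hat x,\hat\alpha)$ and $\tau$ is active at $\hat x$. At these points the numerator is positive, by (2.4), and we set $F=+\infty$. Then $F$ is a continuous map from the compact set $Z\times T$ into $(-\infty,+\infty]$, so it is bounded below. Fatou's lemma therefore applies, and with (2.1) and (2.2) it yields

$$\int_TF(\hat x,\hat\alpha,\tau)\,d\tau\ \le\ \liminf_{i\in S}\ \langle\nabla_xp(x_{i+1},\alpha_i),-h\rangle\ \le\ K\|h\|. \tag{3.3}$$

Now let $(k,\hat t)$ be active at $\hat x$, and let $L>0$ be a Lipschitz constant for $\phi^k(\hat x,\cdot)$. For $t\in[0,1]$ near $\hat t$, the numerator of $F(\hat x,\hat\alpha,(k,t))$ exceeds some $c>0$, and $0\le\hat\alpha-\phi^k(\hat x,t)\le L|t-\hat t|$. Hence

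$$F(\hat x,\hat\alpha,(k,t))\ge\frac{c}{L^2|t-\hat t|^2}$$

for these $t$. Since $F$ is bounded below, the integral in (3.3) equals $+\infty$, a contradiction. ■

## 4. EXTENSIONS

Observations (ii) and (iv) in Section 2 of [Pol.1] point out that the average in Step 1 may be weighted and that the test (2.2) may be relaxed. To cover these variants, fix $\rho\in(0,1)$ and a summable sequence $\eta_i\ge0$, and replace (2.3) by

$$\psi(x_{i+1})<\alpha_i\le(1-\rho)\psi(x_{i-1})+\rho\psi(x_i)+\eta_i. \tag{4.1}$$

**Lemma 4.1:** Suppose that Assumption 1(a) holds, that (4.1) holds for all $i\ge0$, and that $x_{i+1}\to\hat x$ along an infinite set $S$. Then $d_i\to0$. If $0\notin\partial\psi(\hat x)$, there is also a $B<\infty$ such that

$$I_i\triangleq\int_T\frac{d\tau}{(\alpha_i-\phi(x_{i+1},\tau))^2}\le B\big(1+\|\nabla_xp(x_{i+1},\alpha_i)\|\big)\quad\text{for all }i\in S. \tag{4.2}$$

**Proof:** With $w_i\triangleq\max\{\psi(x_i),(1-\rho)\psi(x_{i-1})+\rho\psi(x_i)\}$, the proof of Lemma 3.1 gives $w_{i+1}\le w_i+\eta_i-\rho d_i$, and hence $d_i\to0$.

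If $0\notin\partial\psi(\hat x)$, take $Z$ and $h$ as in the proof of Theorem 3.2, and subtract $c\triangleq-\tfrac12\psi^\circ(\hat x;h)>0$ from the numerator in (3.2). By (2.4), the new numerator is still positive wherever the denominator vanishes. So the new quotient is bounded below on $Z\times T$, say by $-M$, with $M\ge0$. Integrating it over $T$ at $(x_{i+1},\alpha_i)$ gives $cI_i\le\|h\|\,\|\nabla_xp(x_{i+1},\alpha_i)\|+lM$. ■

**Corollary 4.2:** Suppose that Assumption 1 holds, that $\delta\in[0,1)$, and that for all $i\ge0$ the iterates satisfy (4.1) and

$$\|\nabla_xp(x_{i+1},\alpha_i)\|\le K\max\{1,d_i^{-\delta}\}. \tag{4.3}$$

Then every accumulation point $\hat x$ satisfies $0\in\partial\psi(\hat x)$. If no $\phi^k$ depends on $t$, the same is true for $\delta\in[0,2)$.

**Proof:** Suppose that $x_{i+1}\to\hat x$ along $S$ and that $0\notin\partial\psi(\hat x)$. By Lemma 4.1 and (4.3), $d_i\to0$ and $I_i=O(d_i^{-\delta})$ along $S$.

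Let $L$ be a common Lipschitz constant for the functions $\phi^k(x_{i+1},\cdot)$, $i\in S$, and let $(k_i,t_i)$ be active at $x_{i+1}$. Since $[0,1]$ contains an interval of length $\tfrac12$ with endpoint $t_i$,

$$I_i\ge\int_0^{1/2}\frac{ds}{(d_i+Ls)^2}=\frac1{d_i(2d_i+L)}.$$

This contradicts $I_i=O(d_i^{-\delta})$ when $\delta<1$. If no $\phi^k$ depends on $t$, we may take $L=0$, and the contradiction holds for $\delta<2$. ■

The last result shows what remains of Theorem 3.2 without Assumption 1(b). With the convention $1/0=+\infty$, let

$$J(x)\triangleq\int_T\frac{d\tau}{(\psi(x)-\phi(x,\tau))^2}. \tag{4.4}$$

**Proposition 4.3:** Suppose that Assumption 1(a) holds and that $0\notin\partial\psi(\hat x)$. Then Algorithm 1 can generate a sequence accumulating at $\hat x$, for some choice of its data (including $K$), if and only if $J(\hat x)<\infty$.

**Proof:** If such a sequence exists, then Lemma 4.1, (2.2) and Fatou's lemma give $J(\hat x)\le B(1+K)$.

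Conversely, suppose that $J(\hat x)<\infty$. Take $x_{-1}=x_0=\hat x$ and $K=J(\hat x)\max_{\tau\in T}\|\nabla_x\phi(\hat x,\tau)\|$. By (2.1), $\|\nabla_xp(\hat x,\alpha)\|\le K$ for all $\alpha>\psi(\hat x)$. Hence Step 2 may accept $x_{i+1}=\hat x$ at every iteration. ■

In particular, Theorem 3.2 remains true if Assumption 1(b) is replaced by Hölder continuity of each $\phi^k(x,\cdot)$ with exponent $\tfrac12$. Indeed, the integrand in (4.4) then dominates a positive multiple of $|t-\hat t|^{-1}$ near an active point, so that $J\equiv+\infty$. No smaller exponent suffices. For $n=l=1$ and $\phi^1(x,t)=x-t^\theta$, with $0<\theta<\tfrac12$, the function $\psi(x)=x$ has no stationary points, while $J\equiv1/(1-2\theta)$.

## 5. CONCLUSION

The convergence theorem of Polak, Higgins and Mayne follows from two facts. The rule for the levels makes the gaps summable whenever the iterates have an accumulation point. The barrier gradient cannot stay bounded if the gaps close near a point that admits a descent direction. For the original stopping test, the Lipschitz assumption is needed only at the accumulation point itself, and only to make the integral (4.4) diverge.
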